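# The cost of adaptation under dilution: a square-root law for mass-action control of unimolecular networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In deterministic models, the reactions that allow a biomolecular controller to adapt can be made as cheap as one wishes. We determine the order of their cost when molecules are discrete and every controller species is diluted. The controlled network is stable and unimolecular, and its gain is uncertain. The controller is any mass-action network of bounded order that senses catalytically and acts through separate reactions catalysing the production of one species. Suppose that the stationary output must be held at a large set-point of $\mu$ molecules, with a mean-square error within a fixed factor $\kappa>1$ of that of perfectly calibrated constitutive expression. We prove that this takes at least a constant times $\sqrt\mu$ controller reactions per unit time, actuation excluded, whatever the number of controller species and their rate constants. A bimolecular autocatalytic controller with $O(\mu)$ species and matched rate constants attains this order. The cost of adaptation thus scales as the square root of the constitutive limit. If the actuation rate may be an arbitrary function of the controller state, the optimal order is $\log\mu$. No linear-noise or diffusion approximation is made.

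## Introduction

A gene expressed at a constant rate gives the right output only if the downstream network is known. Feedback removes the need for this calibration, but the host pays for the additional reactions. Briat, Zechner and Khammash [1] quantified the payment for an autocatalytic integral controller. They split its metabolic load into the *constitutive limit*, which any controller spends on actuation, and a remainder, the *cost of adaptation*. In their deterministic model the remainder tends to zero as the controller gain grows. However, the abundance of the controller species tends to zero with it, and they point out that the controller fails once its last molecule is lost. This leaves open what adaptation costs when the controller is made of finitely many molecules that are continually diluted.

Earlier work treats parts of this question. The antithetic motif gives exact adaptation of the mean in noisy networks [2,3], but dilution makes its integrator leaky [4]. Its trade-offs between error, stability and noise are studied in [5,6]. Tkačik, Gagrani and Khammash [7] relate its speed to the number of controller reactions, in the linear-noise approximation and in slow-controller limits. Lan et al. [8] relate dissipation, speed and accuracy in specific sensory models. These trade-offs concern given architectures. The bound of Lestas, Vinnicombe and Paulsson [9] allows arbitrary feedback, but it addresses the suppression of noise below the open-loop level. We know of no earlier determination of the cost of adaptation over a general class of reaction networks.

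The present paper determines this cost up to constant factors, for stable unimolecular networks and for diluted controllers connected to them catalytically, as in [1]. Usual system-size scaling suggests that $P$ controller reactions per unit time leave relative fluctuations of order $P^{-1/2}$. Matching the precision of constitutive expression would then cost a fixed fraction of the constitutive limit. We show that, for mass-action controllers of bounded order, the best relative error is instead of order $P^{-1}$, down to the noise level of the network itself. The lower bound comes from the fact that a controller cannot notice the loss of a molecule until that molecule would have reacted. The matching controller stores its integral in a self-replicating population and delegates actuation to a single molecule. The proofs are given in the Supplementary Material.

## Results and Discussion

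**The reaction network.** The network has species $\mathbf X_1,\dots,\mathbf X_d$ with copy numbers $X\in\mathbb N^d$. It has finitely many reactions, each with exactly one reactant molecule and stochastic mass-action kinetics. The controller produces $\mathbf X_1$ at a rate $U$, and the controlled species is $\mathbf Y=\mathbf X_\ell$. The drift of $X$ is $AX+e_1U$, where $A$ is a Metzler matrix, and the static gain is
$$g=-e_\ell^TA^{-1}e_1 .$$
The rate constants of the network are only known to lie in a compact set $\mathcal K$ of positive vectors.

**Assumptions.** The following conditions hold throughout.

* **Assumption 1.** The matrix $A$ is Hurwitz stable at every point of $\mathcal K$.
* **Assumption 2.** Every species can be produced from $\mathbf X_1$, and can produce $\mathbf Y$, through a possibly empty chain of reactions.
* **Assumption 3.** The gain $g$ is not constant on $\mathcal K$.

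If only $\mathbf Y$ is sensed, Assumption 2 amounts to the condition $g\neq0$ of [1], since the other species can be deleted. Assumption 3 says that there is something to adapt to.

If $g$ were known, the constant rate $U=\mu/g$ would give a stationary output with mean $\mu$ and variance $F\mu$. The Fano factor $F>0$ depends on the network but not on $\mu$ (Proposition S1.1). This calibrated constitutive controller is our benchmark.

**The controllers.** A *mass-action controller of order at most $q$* has finitely many species of its own and finitely many reactions, of three kinds.

1. *Internal reactions* have at most $q$ reactant molecules and change only controller species. Any network species may take part as a catalyst.
2. *Dilution* removes each controller molecule at rate $1$. This fixes the unit of time.
3. *Actuation reactions* produce one molecule of $\mathbf X_1$. Their reactants are at most $q$ controller molecules, possibly none, acting as catalysts.

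A rate constant applies to each ordered tuple of distinct reactant molecules. The species, reactions and rate constants may depend in any way on $\mu$ and on the set $\mathcal K$.

We also consider controllers with a *general actuator*. These have the same internal reactions and dilution, but $U$ is an arbitrary nonnegative function of the controller copy numbers. This covers saturating and repressing promoters.

**Metabolic load and the control problem.** By a *stationary regime* we mean a non-explosive stationary version of the closed-loop Markov chain. Let $\Lambda$ be the total propensity of the internal and dilution reactions. With a unit cost per event, Proposition S1.1 shows that the stationary load is
$$\underbrace{\mathbb E[\Lambda]}_{\text{cost of adaptation}}+\underbrace{\mathbb E[Y]/g}_{\text{constitutive limit}} .$$
This is the stochastic form of the decomposition in [1]. A controller has *error at most $\varepsilon$ and cost at most $P$* if, at every point of $\mathcal K$, there is a stationary regime with
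$$\mathbb E[(Y-\mu)^2]\le\varepsilon^2\mu^2,\qquad \mathbb E[\Lambda]\le P .$$
The error includes both the offset of the mean and the fluctuations in single cells.

**A lower bound for all controllers.**

**Theorem 1.** *Let Assumptions 1–3 hold and let $q\ge1$. There is $c>0$, depending only on the network, $\mathcal K$ and $q$, with the following property. Let $\mu\ge1$ and $\varepsilon>0$, and consider a controller of order at most $q$ with error at most $\varepsilon$ and cost at most $P$.*

*(a) If it is a mass-action controller, then $1+P\ge c\min\{\varepsilon^{-1},\sqrt\mu\}$.*

*(b) If it has a general actuator, then $1+P\ge c\log\min\{\varepsilon^{-1},\sqrt\mu\}$.*

The idea behind (a) is as follows. Since the gain is uncertain, a fixed share of the actuation must be catalysed by controller molecules. Moving the dilution time of such a molecule can change the output by a relative amount of order $1/P$ while leaving every other controller event unchanged. The controller can avoid this by acting in short, intense bursts, but then the random duration of the bursts produces an error at least as large in order.

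**A controller of optimal order.** Fix integers $R\ge2$ and $n\ge1$. Put $\delta=1/n$ and $\bar u=1/\min_{\mathcal K}g$. For each label $\theta\in\{0,\delta,\dots,1\}$ there is a *carrier* $\mathbf V_\theta$ and a *token* $\mathbf W_\theta$. Besides dilution, the reactions are
$$
\begin{array}{ll}
\emptyset\xrightarrow{\delta^2}\mathbf V_0,\quad \mathbf V_\theta\xrightarrow{4}2\mathbf V_\theta,\quad \mathbf V_\theta+\mathbf V_{\theta'}\xrightarrow{1/R}\mathbf V_\theta&\text{(memory)}\\[2pt]
\mathbf V_\theta\xrightarrow{1}\mathbf V_{\theta+\delta}\quad(\theta<1)&\text{(reference)}\\[2pt]
\mathbf V_\theta+\mathbf Y\xrightarrow{1/\mu}\mathbf V_{\theta-\delta}+\mathbf Y\quad(\theta>0)&\text{(measurement)}\\[2pt]
\mathbf V_\theta\xrightarrow{1}\mathbf V_\theta+\mathbf W_\theta,\quad \mathbf W_\theta+\mathbf W_{\theta'}\xrightarrow{R^3}\mathbf W_\theta&\text{(token renewal)}\\[2pt]
\mathbf W_\theta\xrightarrow{\mu\bar u\theta}\mathbf W_\theta+\mathbf X_1&\text{(actuation).}
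\end{array}\tag{1}
$$

The mean label of the carriers integrates the error. Dilution removes carriers regardless of their labels, so it does not bias this mean unless the population dies out. The renewal reactions keep exactly one token present almost all the time, and replace a lost token in a time of order $1/R$. The memory is a neutral population in the spirit of Moran's model [10], and the elimination of surplus tokens is the leader election rule of population protocols [11].

In the *saturating variant* there are no tokens, and
$$U=\mu\bar u\,\frac{\sum_\theta\theta V_\theta}{\delta+\sum_\theta V_\theta}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. There is $C>0$, depending only on the network and $\mathcal K$, with the following property. For all $\mu\ge1$, all integers $R\ge2$ and every point of $\mathcal K$, both closed loops below are ergodic and satisfy $\mathbb E[\Lambda]\le CR$.*

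*(a) For the bimolecular controller (1) with $n=R^2$,*
$$\mathbb E[(Y-\mu)^2]^{1/2}\le\sqrt{F\mu}+C(1+\mu/R).$$

*(b) For the saturating variant with $n=\lceil e^{R/12}\rceil$,*
$$\mathbb E[(Y-\mu)^2]^{1/2}\le\sqrt{F\mu}+C(1+\mu e^{-R/24}).$$

**The square-root law.** Fix $\kappa>1$ and $q\ge2$. Consider the mass-action controllers of order at most $q$ that achieve $\mathbb E[(Y-\mu)^2]\le\kappa F\mu$ at every point of $\mathcal K$. Let $P^*(\mu)$ be the infimum of their worst-case costs over $\mathcal K$. Define $P^*_{\rm gen}(\mu)$ in the same way with general actuators.

**Corollary 3.** *Under Assumptions 1–3 there are $c,C>0$, depending only on the network, $\mathcal K$, $q$ and $\kappa$, such that for all sufficiently large $\mu$,*
$$c\sqrt\mu\le P^*(\mu)\le C\sqrt\mu,\qquad c\log\mu\le P^*_{\rm gen}(\mu)\le C\log\mu .$$

*Proof.* For the lower bounds, apply Theorem 1 with $\varepsilon^2=\kappa\max_{\mathcal K}F/\mu$. For the upper bounds, apply Theorem 2 with $R=\lceil C'\sqrt\mu\rceil$ or $R=\lceil C'\log\mu\rceil$, where $C'$ is large. ∎

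The scale $\sqrt\mu$ is a threshold for mass-action control. With a budget $P=o(\sqrt\mu)$, the worst-case ratio of the mean-square error to $F\mu$ diverges. If $P/\sqrt\mu\to\infty$, this ratio can be made at most $1+o(1)$. The two theorems also show that, for $C\mu^{-1/2}\le\varepsilon\le c$, the least cost of an error $\varepsilon$ has order $1/\varepsilon$ with mass-action actuation and order $\log(1/\varepsilon)$ with a general actuator.

**Control of a gene expression network.** Let mRNA be degraded at rate $\gamma_1$ and translated at an uncertain rate $k_2$, and let the protein $\mathbf Y$ be degraded at rate $\gamma_2$. Then
$$g=\frac{k_2}{\gamma_1\gamma_2},\qquad F=1+\frac{k_2}{\gamma_1+\gamma_2},$$
and the assumptions hold. A mean of $\mu$ proteins takes $\mu/g$ transcriptions per unit time. Compensating for the unknown $k_2$ by mass action, while at most doubling the mean-square error, takes of order $\sqrt\mu$ further reactions. The conclusion of [1], that the total load can approach the constitutive limit, therefore survives noise and dilution in relative terms. It requires a different controller, and the best relative overhead has order $\mu^{-1/2}$.

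**Scope.** The results concern stationary behaviour and make no claim about the speed of adaptation. They do not cover controllers with undiluted internal states, such as heritable promoter states, or controllers that consume network molecules. Network (1) is meant to show that the lower bound is sharp. It has $2(n+1)$ species, one fast reaction, and rate constants that must agree across labels. We do not know whether a fixed number of species suffices.

---

# Supplementary Material

## S1 Preliminaries

We write $x=X/\mu$, $y=Y/\mu$ and $u=U/\mu$, so that the set-point is $1$. The symbol $|\cdot|$ denotes the $\ell^1$ norm, $\|\cdot\|$ the induced matrix norm, and $\|\cdot\|_2$ the $L^2$ norm of a random variable. The constants $c,C>0$ depend only on the network, $\mathcal K$ and $q$. Put
$$h(t)=e_\ell^Te^{At}e_1,\qquad H(t)=\int_0^th(s)\,ds,\qquad a=\max_i|A_{ii}| .$$
Then $H(\infty)=g$, and $e^{At}\ge e^{-at}I$ entrywise. By Assumption 1, $\|e^{At}\|\le Ce^{-ct}$ uniformly on $\mathcal K$. By Assumption 2, the first column and the $\ell$-th row of $e^{At}$ are strictly positive for $t>0$.

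### S1.1 The noise of the network

Let $\hat x$ solve $\dot{\hat x}=A\hat x+e_1u$ with $\hat x(0)=x(0)$, where $u$ is the actual closed-loop input. For a stationary process $f$, write $(h*f)(t)=\int_0^\infty h(s)f(t-s)\,ds$.

**Proposition S1.1.** *There is a continuous function $F>0$ on $\mathcal K$ such that every stationary regime with $\mathbb Ey<\infty$, for any actuator, satisfies*
$$\mathbb Eu=\frac{\mathbb Ey}{g},\qquad \|y-h*u\|_2^2=\frac{F\,\mathbb Ey}{\mu},\qquad \mathbb E\sup_{0\le s\le t}|x(s)-\hat x(s)|^2\le\frac{C_t\,\mathbb Ey}{\mu}.$$

*Proof.* Sensing is catalytic, so each network molecule starts a branching process that is independent of the past. Hence, with values in $[0,\infty]^d$,
$$\mathbb Ex=e^{At}\,\mathbb Ex+\int_0^te^{As}e_1\,ds\;\mathbb Eu .$$
The $\ell$-th entry shows that $\mathbb Ex$ and $\mathbb Eu$ are finite. Letting $t\to\infty$ gives $\mathbb Ex=-A^{-1}e_1\mathbb Eu$.

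We have $dx=(Ax+e_1u)\,dt+d\xi$ for a martingale $\xi$ whose covariation rate is $\mu^{-1}$ times a linear function of $(x,u)$. The mean of this rate is therefore $\mu^{-1}(\mathbb Ey)\Sigma$, where $\Sigma\succeq e_1e_1^T/g$ depends only on the network. Moreover,
$$x(t)-\hat x(t)=\int_0^te^{A(t-s)}d\xi(s)=\xi(t)+\int_0^tAe^{A(t-s)}\xi(s)\,ds .$$
Doob's inequality gives the third claim. Sending the initial time to $-\infty$ and using the Itô isometry gives the second, with $F=\int_0^\infty e_\ell^Te^{At}\Sigma e^{A^Tt}e_\ell\,dt$. ∎

### S1.2 Consequences of accurate tracking

For the lower bounds, fix two networks in $\mathcal K$ with gains $g_-<g_+$, and put $\beta=\frac12(1-g_-/g_+)$. The next two propositions apply to either network.

**Proposition S1.2.** *There are constants $D,D',b>0$ and an integer $T\ge2$ such that every nonnegative solution of $\dot x=Ax+e_1u$ with $u\ge0$ has the following properties.*

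*(a) If $\int_t^{t+2}|y-1|\le1$, then $|x(t)|\le D$.*

*(b) If $\int_0^T|y-1|\le1$ and $|x|\le D$ on $[0,T]$, then, for every constant $u_0\in[0,(1-\beta)/g]$,*
$$\int_0^Tu\le D',\qquad\int_0^{T-1}(u-u_0)\ge2,\qquad\min_ix_i(T)\ge2b .$$

*Proof.* Choose $D$ so that
$$e_\ell^Te^{As}v\ge2|v|/D\qquad\text{for all } v\ge0,\ s\in[1,2].\tag{2}$$
Then (a) follows from $\int_{t+1}^{t+2}y\le2$.

In (b), we have $x_1(k+1)\ge e^{-a}\int_k^{k+1}u$. Each unit interval thus carries an input of at most $De^a$, and we take $D'=TDe^a$. Next,
$$T-1\le\int_0^Ty\le D\|A^{-1}\|+g\int_0^Tu\le D\|A^{-1}\|+gDe^a+(1-\beta)T+g\int_0^{T-1}(u-u_0).$$
This gives the second inequality if $T$ is large enough. Taking $u_0=0$ gives the third, with $b=\min_i\min_{1\le s\le T}e_i^Te^{As}e_1$. ∎

**Proposition S1.3.** *Consider a stationary regime with $\|y-1\|_2\le\varepsilon\le1$, for any actuator. Put $\varepsilon_*=\varepsilon+\mu^{-1/2}$ and*
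$$\Xi=\int_0^{T+2}|y-1|\,dt+(T+2)\sup_{[0,T+2]}|x-\hat x| .$$
*Then $\mathbb E\Xi\le C\varepsilon_*$ and $\mathbb P(\min_ix_i(0)<b)\le C\varepsilon_*$. If $\Xi\le1$, then $|\hat x|\le D$ on $[0,T]$.*

*Proof.* The first claim follows from Proposition S1.1. Since $\int_0^{T+2}|\hat x_\ell-1|\le\Xi$, the last follows from Proposition S1.2(a). If $\Xi\le\min\{1,b\}$, then part (b) gives $\hat x_i(T)\ge2b$, and so $x_i(T)\ge b$, for all $i$. Stationarity and Markov's inequality give the second claim. ∎

## S2 Lower bounds on the cost of adaptation

### S2.1 A construction with named molecules

An internal reaction $j$ acts on each suitable tuple of controller molecules at a rate $k_j\phi_j(x)$. Here $\phi_j$ is a product of at most $q$ factors $(x_i-l/\mu)_+$ with $0\le l<q$, and the powers of $\mu$ are absorbed into $k_j$. We treat dilution as a reaction with $k_j=1$ and $\phi_j=1$.

Put $b'=be^{-aT}/2$ and $L=2q/b'$. If $\mu\ge L$ and all entries of $x$ and $x'$ are at least $b'$, then
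$$|\log\phi_j(x)-\log\phi_j(x')|\le L|x-x'|.\tag{3}$$

We give each controller molecule a name. A *channel* is an internal or dilution reaction together with an ordered tuple of names for its controller reactants. When a channel fires, all these molecules are destroyed, **catalysts included**, and its controller products appear under new names. A product is named by the channel and by its position among the products. If the tuple is empty, the name also records the number of earlier firings of that channel. There are countably many names, and none is created twice. Actuation does not rename molecules.

Each channel carries an independent Poisson process of points $(t,m)\in(0,\infty)^2$ with intensity $k_j\,dt\,dm$. A point is *available* if all the molecules of its channel are present just before $t$. An available point fires if its mark $m$ is at most the *threshold* $\phi_j(x(t-))$. The network and actuation reactions are driven by further independent Poisson points in the same way. This construction realizes the closed-loop chain.

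The *hybrid loop* uses the same controller points and the same rule, but its network state follows $\dot x=Ax+e_1u$. It is defined up to a possible explosion time.

A path with finitely many firings in $[0,T]$ is called *$\eta$-rigid* if no available point in $[0,T]$ has its mark between $e^{-\eta}$ and $e^{\eta}$ times its threshold, endpoints included.

**Proposition S2.1.** *Let $0<\eta\le1$. The following hold for both loops.*

*(a) The probability that the path has finitely many firings in $[0,T]$, satisfies $\int_0^T\Lambda\le M$ and is not $\eta$-rigid is at most $3\eta M$.*

*(b) Consider an $\eta$-rigid path and a second path built from the same initial molecules and controller points. Suppose that their thresholds differ by a factor of at most $e^{\eta}$ as long as their firings agree. Then their firings agree on $[0,T]$.*

*Proof.* Available points with marks in the excluded range occur at rate $2\Lambda\sinh\eta\le3\eta\Lambda$. Counting them until $\int\Lambda$ exceeds $M$ proves (a). In (b), the first disagreement would occur at an available point whose mark lies between the two thresholds, which rigidity excludes. ∎

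### S2.2 The hybrid loop cannot be both cheap and accurate

Let $u_0$ be the value of $u$ when no controller molecule is present. A hybrid path is called *$(r,M)$-regular* if it has finitely many firings in $[0,T]$ and satisfies the following conditions.

* $\int_0^T|y-1|\le r$, and $|x|\le D$ on $[0,T]$.
* $\int_0^T\Lambda\le M$, and at most $M$ different named molecules are present during $[0,T]$.

**Proposition S2.2.** *There are $p_0>0$ and $c_0\in(0,p_0/4]$, depending only on the network, $\beta$ and $q$, with the following property. Let $\mu\ge L$ and $M\ge1$. Take any mass-action controller of order at most $q$ with $gu_0\le1-\beta$, and any initial state with $\min_ix_i(0)\ge b$. Then the hybrid path is $(c_0/M,M)$-regular with probability at most $1-p_0$.*

*Proof.* We first fix the constants. Put $K=2(D+1)D'/H(1)$, and choose $p_0\in(0,1/4]$ so that
$$2p-1-(1+\sqrt K)\sqrt{1-p}\ge\tfrac12\qquad\text{for }1-2p_0\le p\le1.\tag{4}$$
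Put
$$C_1=e^{\|A\|T}(1+\|A\|DT+D'),\qquad\eta=\frac{p_0}{3M},\qquad\rho=\frac{\eta}{2+(L+1)C_1}.$$
Thus $2\rho\le\eta$, $C_1\rho\le1$ and $LC_1\rho\le\eta$. Since $\rho M$ does not depend on $M$, we can choose $c_0\le p_0/4$, independently of $M$, so that $r=c_0/M$ satisfies
$$3r<\frac{\rho H(1)}2,\qquad\Big(M+\frac{qD'}{\rho}\Big)\frac{2r}{H(1)}<\frac12.\tag{5}$$

Let $\mathcal G$ be the event that the path is $(r,M)$-regular and $\eta$-rigid, and let $p=\mathbb P(\mathcal G)$. By Proposition S2.1(a), it suffices to prove $p<1-2p_0$. Every trajectory below satisfies $\dot x_i\ge-ax_i$, so (3) applies on $[0,T]$. Proposition S1.2(b) applies on $\mathcal G$.

*Step 1: bursts.* Put $B=\int_0^{T-1}u\,1_{\{u>K\}}\,dt$. We claim that
$$\mathbb P(\mathcal G\cap\{B\ge1\})\le1-p.\tag{6}$$
Let $\sigma=1-\rho1_{\{u>K\}}$, which is a function of the controller state. We build two further loops from the same points.

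* In loop I, the network follows $\dot x'=\sigma(Ax'+e_1u)$ and the thresholds are $\phi_j(x')$.
* In loop II, the network equation is unchanged and all thresholds, including those of dilution, are divided by $\sigma$.

On $\mathcal G$, loop II coincides with the original path, because $1\le\sigma^{-1}\le e^{\eta}$. Loop I has the law of loop II read at the time $\tau(t)$, where $\dot\tau=\sigma\in[1/2,1]$. Hence
$$\mathbb P\Big(\text{loop I exists on }[0,T]\text{ and }\int_0^T|y'-1|\le2r\Big)\ge p.\tag{7}$$

Now compare loop I with the original path on $\mathcal G$. As long as the firings agree, $w=x-x'$ satisfies
$$\dot w=\sigma Aw+(1-\sigma)(Ax+e_1u)=Aw+(1-\sigma)(Ax'+e_1u).$$
The first form and Gronwall's inequality give $|w|\le C_1\rho$. By (3) and rigidity, the firings agree on $[0,T]$. The second form then gives
$$\int_0^T(y-y')\,dt=\rho\int_0^T1_{\{u(s)>K\}}\Big[H(T-s)u(s)+e_\ell^T\big(e^{A(T-s)}-I\big)x'(s)\Big]ds .$$
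The second term in brackets is at least $-y'(s)\ge-(D+1)$, and the set $\{u>K\}$ has length at most $D'/K$. Therefore
$$\int_0^T(y-y')\,dt\ge\rho H(1)\big(B-\tfrac12\big).$$
If $B\ge1$, this exceeds $3r$ by (5), so $\int_0^T|y'-1|>2r$. Together with (7), this proves (6).

*Step 2: molecules that actuate get diluted.* Let $\Delta_i(t)$ be the decrease in $u$ that removing molecule $i$ at time $t$ would cause. Set $\Delta_i(t)=0$ if $i$ is absent or the path has exploded. For mass-action actuation, $u-u_0$ is a sum of nonnegative weights over nonempty tuples of at most $q$ molecules. Hence
$$0\le\Delta_i\le u,\qquad u-u_0\le\sum_i\Delta_i\le qu .$$

Let $J(t)$ be the sum of $\Delta_i(s-)$ over all dilutions of a molecule $i$ at a time $s\le t$ with $u(s-)\le K$. The jumps of $J$ are at most $K$, and its compensator is
$$\tilde J(t)=\int_0^t1_{\{u\le K\}}\sum_i\Delta_i\,ds .$$
On $\mathcal G\cap\{B<1\}$, Proposition S1.2(b) gives $\tilde J(T-1)\ge2-B>1$. By (6), this event has probability at least $2p-1$.

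Let $\zeta$ be the minimum of $T-1$, the explosion time and the first time at which $\tilde J=1$. Then
$$\mathbb EJ(\zeta)=\mathbb E\tilde J(\zeta)\ge2p-1,\qquad\mathbb E\big[(J(\zeta)-\tilde J(\zeta))^2\big]\le K .$$
Thus $\|J(\zeta)\|_2\le1+\sqrt K$, and the Cauchy–Schwarz inequality gives
$$\mathbb E[J(T-1)1_{\mathcal G}]\ge2p-1-(1+\sqrt K)\sqrt{1-p}.\tag{8}$$

*Step 3: few dilution times are compatible with $\mathcal G$.* We use the Mecke formula [12, Theorem 4.1]. For a Poisson process $\omega$ with $\sigma$-finite intensity $\lambda$ and a measurable $f\ge0$, it states that
$$\mathbb E\sum_{z\in\omega}f(z,\omega)=\int\mathbb Ef(z,\omega\cup\{z\})\,\lambda(dz).$$

Let $\omega$ be the configuration of controller points. Let $\omega_{i,t,m}$ be obtained by adding $(t,m)$ to the dilution channel of $i$. The paths of $\omega$ and $\omega_{i,t,m}$ agree before $t$.

For fixed $\omega$ and $m\in(0,1)$, call a time $t\le T-1$ *good for $i$* if $i$ is present at $t$ in the path of $\omega$ and $\omega_{i,t,m}\in\mathcal G$. We exclude the countably many times of points of $\omega$. The Mecke formula yields
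$$\mathbb E[J(T-1)1_{\mathcal G}]\le\mathbb E\int_0^1\sum_i\int_0^{T-1}\Delta_i(t)\,1_{\{t\text{ good for }i\}}\,dt\,dm,\tag{9}$$
where $\Delta_i$ is evaluated along the path of $\omega$.

Put $v_i(t)=\int_0^t\Delta_i$. We claim that any two times $s<t$ that are good for $i$ satisfy
$$v_i(t)-v_i(s)\le\rho\quad\Longrightarrow\quad v_i(t)-v_i(s)\le\frac{2r}{H(1)}.\tag{10}$$
To see this, compare the path of $\omega_{i,t,m}$ with that of $\omega_{i,s,m}$. As long as they fire the same points of $\omega$, they contain the same molecules, except that the second lacks $i$ during $[s,t)$. Their inputs then differ by $\Delta_i1_{[s,t)}$, so their network states differ by at most $C_1\rho$.

Points of $\omega$ that involve $i$ fire in neither path: in the first, $i$ survives until the added point removes it, and a firing would have destroyed it. Every other point is available in both paths or in neither. By (3) and the rigidity of the first path, it fires in both or in neither.

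The two paths therefore fire the same points of $\omega$ throughout $[0,T]$. Their values of $\int_0^Ty$ differ by
$$\int_s^tH(T-t')\Delta_i(t')\,dt'\ge H(1)\big(v_i(t)-v_i(s)\big).$$
Both paths are regular, so this difference is at most $2r$. This proves (10).

Let $t^*$ be the supremum of the times that are good for some molecule, with $t^*=0$ if there are none. Before any good time, the path of $\omega$ is an initial segment of a regular path. Hence at most $M$ molecules appear before $t^*$, and $\sum_iv_i(t^*)\le qD'$.

For these molecules, cut the ranges $[0,v_i(t^*)]$ into intervals of length at most $\rho$. At most $M+qD'/\rho$ intervals are needed in total. By (10) and the substitution $dv_i=\Delta_i\,dt$, each interval contributes at most $2r/H(1)$ to the sum in (9). By (5),
$$\mathbb E[J(T-1)1_{\mathcal G}]<\tfrac12 .$$
Comparison with (4) and (8) gives $p<1-2p_0$. ∎

The rescaling of rates in Step 1 is a pathwise version of a device used for kinetic uncertainty relations [13].

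### S2.3 Proof of Theorem 1(a)

It suffices to prove $(1+P)\varepsilon_*\ge c$, where $\varepsilon_*=\varepsilon+\mu^{-1/2}$. We may therefore assume that $\varepsilon\le\beta$ and $\mu\ge L$.

Mass action gives $u\ge u_0$. For the network of gain $g_+$, Proposition S1.1 then gives $g_+u_0\le\mathbb Ey\le1+\beta$. Consequently
$$g_-u_0\le(1-2\beta)(1+\beta)\le1-\beta .$$
From now on we work in the stationary regime of the network of gain $g_-$.

Put $M=C_2(1+P)$ and $r=c_0/M$, where $C_2\ge1$ will be chosen below. Put $c_2=\min\{1,b',1/L\}$. Let $\mathcal E$ be the event that the true path satisfies the following conditions.

1. $\min_ix_i(0)\ge b$ and $\Xi\le c_2r$.
2. $\int_0^T\Lambda\le M/3$, and at most $M$ different named molecules are present during $[0,T]$.
3. The path is $r$-rigid.

By Proposition S1.3, condition 1 fails with probability at most $C\varepsilon_*/r$.

The mean number of controller molecules at a fixed time is at most $P$, because their dilution is counted in $\Lambda$. A molecule present during $[0,T]$ is either present at $T$ or is a reactant of a firing. The mean number of such molecules is thus at most $(1+qT)P$. We can therefore choose $C_2$ so that condition 2 fails with probability at most $p_0/4$.

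By Proposition S2.1(a), the probability that condition 2 holds and condition 3 fails is at most $rM=c_0\le p_0/4$. Altogether,
$$\mathbb P(\mathcal E)\ge1-p_0/2-C\varepsilon_*/r .$$

Run the hybrid loop from the same initial state and with the same controller points. As long as its firings agree with the true ones, its network state is $\hat x$. On $\mathcal E$, all entries of $x$ and $\hat x$ are at least $b'$ on $[0,T]$, and $L|x-\hat x|\le r$. By (3) and Proposition S2.1(b), the firings agree on $[0,T]$.

On $\mathcal E$, the hybrid path therefore has $\int_0^T|\hat x_\ell-1|\le r$ and $|\hat x|\le D$, and its integrated propensity is at most $e^rM/3\le M$. It is thus $(r,M)$-regular. Applying Proposition S2.2 conditionally on the initial state gives $\mathbb P(\mathcal E)\le1-p_0$. Hence $C\varepsilon_*/r\ge p_0/2$, which is the required bound. ∎

### S2.4 Proof of Theorem 1(b)

We may again assume that $\varepsilon_*$ is smaller than any prescribed constant. Either $g_+u_0\ge1+\beta$ or, as above, $g_-u_0\le1-\beta$. We work with one of the two networks for which $|gu_0-1|\ge\beta$.

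First consider this network under the constant input $u_0$, started from a state with $|x|\le D$. Its mean output $\bar y$ at time $T'$ lies between $H(T')u_0$ and $H(T')u_0+D\|e^{AT'}\|$. We can thus fix $T'$, independently of $u_0$, so that $|\bar y-1|\ge\beta/2$.

By the martingale decomposition in Proposition S1.1, the variance of this output is at most $C(1+u_0)/\mu\le C(1+\bar y)/\mu$. For large $\mu$, Chebyshev's inequality shows that the output differs from $1$ by at least $\beta/4$ with probability at least $1/2$.

Return to the stationary closed loop, and let $\tau$ be the first time at which $|x|>D$. By (2) and the branching property, $\mathbb E[y(\tau+s)\mid\mathcal F_\tau]\ge2$ for $s\in[1,2]$ when $\tau<\infty$. Jensen's inequality gives
$$\mathbb P(\tau\le T'+1)\le\mathbb E\int_0^{T'+3}(y-1)^2dt\le(T'+3)\varepsilon^2.\tag{11}$$

By Proposition S1.3 and Markov's inequality, with probability at least $1/2$ the initial state satisfies
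$$\min_ix_i(0)\ge b,\qquad\Lambda(0)\le4(1+P).$$
It then contains at most $4(1+P)$ controller molecules. Moreover, $\phi_j(x)\le C_3\phi_j(x(0))$ whenever $|x|\le D$, where $C_3=\max\{1,2D/b\}^q$.

Let $\mathcal E'$ be the event that the initial state is of this kind and that the following two conditions hold.

* Every initial controller molecule has a dilution point in $[0,1]$ with mark at most $1$.
* No internal channel formed from initial molecules, the empty tuple included, has a point in $[0,T'+1]$ with mark at most $C_3\phi_j(x(0))$.

By independence of the channels,
$$\mathbb P(\mathcal E')\ge\tfrac12(1-e^{-1})^{4(1+P)}e^{-4C_3(T'+1)(1+P)}\ge e^{-C(1+P)}.$$

On $\mathcal E'\cap\{\tau>T'+1\}$, no internal reaction fires in $[0,T'+1]$, and the controller is empty during $[1,T'+1]$. On that interval the network coincides with the constant-input network started from $x(1)$ and driven by the same network and actuation points. These points lie after time $1$, so they are independent of $\mathcal E'$ and of the path up to time $1$. Therefore
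$$\mathbb P\big(|y(T'+1)-1|\ge\beta/4\big)\ge\tfrac12\mathbb P(\mathcal E'\cap\{\tau>1\})-\mathbb P(\tau\le T'+1).$$
The left side is at most $16\varepsilon^2/\beta^2$. With (11), this gives $e^{-C(1+P)}\le C\varepsilon^2$, which proves the claim. ∎

## S3 Analysis of the proposed controller

We prove Theorem 2. Let $N$ be the number of carriers, $W$ the number of tokens and $\mathcal L$ the closed-loop generator. Put
$$G=g\bar u\ge1,\qquad\theta^*=1/G,\qquad\chi=\delta+R^2\delta^2+e^{-R/4}/\delta^2 .$$
Then $\chi\le CR^{-2}$ in case (a), and $\chi\le Ce^{-R/12}$ in case (b). Let $\bar\theta$ be the mean label of the carriers, with the convention $\bar\theta=\theta^*$ when $N=0$.

### S3.1 Ergodicity and metabolic cost

**Proposition S3.1.** *The closed loop has a unique stationary distribution and converges to it from every initial state. In the stationary regime, $\|y\|_2\le C$, $\mathbb E\Lambda\le CR$, and*
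$$\mathbb P(N<R/2)+\mathbb E[N^21_{\{N>8R\}}]\le C\chi,\qquad\mathbb E[W(W-1)]\le CR^{-2}.$$

*Proof.* The count $N$ is an autonomous birth–death chain, with birth rate $\delta^2+4N$ and death rate $N+N(N-1)/R$. All its moments are bounded in time. The same holds for $W$, which is dominated by a process with immigration rate $N$ and unit death rate. Since $u\le\bar u\max\{1,W\}$ and $A$ is Hurwitz, $\mathbb E|x|$ is bounded in time as well.

The chain is therefore non-explosive and its laws are tight. The empty state is reachable from every state. These facts give the first claim.

The stationary law of $N$ satisfies
$$\frac{\pi_{k+1}}{\pi_k}=\frac{\delta^2+4k}{(k+1)(1+k/R)} .$$
For $1\le k\le R$ we have $(k+1)\pi_{k+1}\ge2k\pi_k$, so $\pi_k\le R2^{k-R}$. Also $\pi_0=\pi_1/\delta^2$. For $k\ge7R$ the ratio is at most $1/2$, so $\pi_k\le2^{7R-k}$. This gives the bounds on $N$, and $\mathbb EN^2\le CR^2$.

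In case (a), the balance of tokens reads
$$\mathbb EN=\mathbb EW+R^3\,\mathbb E[W(W-1)].$$
It gives the bound on $W$, and hence $\|W\|_2\le C$. In both cases $\|u\|_2\le C$, so $\|y\|_2\le C$ by Proposition S1.1.

Finally, controller molecules are created and removed one at a time, at equal mean rates. Thus
$$\mathbb E\Lambda\le2(\delta^2+5\,\mathbb EN)+\mathbb E[N(1+y)]\le CR .\qquad∎$$

All expectations below are stationary. Since $\mathbb E[(1+W)\Lambda]<\infty$, we have $\mathbb E[\mathcal Lf]=0$ for every function $f$ of the controller state with $|f|\le1+W$.

### S3.2 The integral action

**Proposition S3.2.** *Let $S$ be the mean of $(\theta_i-\theta_j)^2$ over ordered pairs of distinct carriers, with $S=0$ if $N\le1$. Then*
$$\mathbb E[(\bar\theta-\theta^*)(y-1)]\le C\delta,\qquad\mathbb E[NS]\le C\chi,\qquad\|h*\bar\theta-g\bar\theta\|_2\le C\sqrt\chi .$$

*Proof.* For $\vartheta\in[0,1]$, let $\Phi_\vartheta$ be the mean of $(\theta_i-\vartheta)^2$ over the carriers, with $\Phi_\vartheta=0$ if $N=0$.

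Replication, competition and dilution each copy or remove a uniformly chosen carrier. They leave $\Phi_\vartheta$ unchanged on average, except that the loss of the last carrier may lower it. Seeding raises it by at most $1$. A label step that is blocked at $0$ or $1$ would have increased $(\theta_i-\vartheta)^2$, so we may count such steps when seeking an upper bound. Hence
$$\mathcal L\Phi_\vartheta\le2\delta(\bar\theta-\vartheta)(1-y)1_{\{N\ge1\}}+\delta^2(2+y)\le4\delta(1+y).\tag{12}$$
Taking expectations in the first inequality with $\vartheta=\theta^*$ proves the first claim.

We next compute the drift of $S$. Removing a uniformly chosen carrier does not increase $S$ on average. Copying one multiplies the sum over pairs by $1+2/N$ on average, and hence multiplies $S$ by $1-2/(N(N+1))$. The drift of a single label is $\delta(1_{\{\theta<1\}}-y1_{\{\theta>0\}})$, which is nonincreasing in $\theta$. Label steps therefore contribute at most $2\delta^2(1+y)$. Including seeding, we obtain
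$$\mathcal LS\le-\frac{8S}{N+1}+\delta^2(3+2y).$$
Thus $\mathbb E[S/(N+1)]\le C\delta^2$. Splitting according to whether $N\le8R$, and using $S\le1$, gives $\mathbb E[NS]\le C\chi$.

Finally, condition on the state at time $0$ and take $\vartheta=\bar\theta(0)$. Then
$$\Phi_\vartheta(0)\le S(0),\qquad(\bar\theta(t)-\vartheta)^2\le\Phi_\vartheta(t)+1_{\{N(t)=0\}} .$$
By (12) and Proposition S3.1, $\|\bar\theta(t)-\bar\theta(0)\|_2^2\le C(1+t)\chi$. Minkowski's inequality and the exponential decay of $h$ give the third claim. ∎

### S3.3 The actuation error

**Proposition S3.3.** *The quantity $\|h*(u-\bar u\bar\theta)\|_2$ is at most $C/R$ in case (a), and at most $C\sqrt\chi$ in case (b).*

*Proof.* In case (b), $|u-\bar u\bar\theta|\le\bar u(\delta+1_{\{N=0\}})$, and Proposition S3.1 applies.

In case (a), let $Q$ be the sum of $\Phi_\theta$ over the labels $\theta$ of the tokens present. The creation of tokens contributes $(N-1)S$ to $\mathcal LQ$. Their dilution contributes $-Q$, and their mutual elimination contributes a nonpositive amount. By (12),
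$$\mathcal LQ\le NS-Q+4\delta(1+y)W .$$
Hence $\mathbb EQ\le C\chi$.

If $W=1$ and $N\ge1$, the label of the token is within $\sqrt Q$ of $\bar\theta$. Considering the other cases as well, we find
$$|u/\bar u-\bar\theta|\le\sqrt Q+1_{\{N<R/2\}}+W1_{\{W\ge2\}}+\frac2R\,N1_{\{W=0\}} .$$
The first three terms have $L^2$ norm at most $C/R$. It remains to prove that $\|h*(N1_{\{W=0\}})\|_2\le C$.

The quantity $N1_{\{W=0\}}$ is the intensity of the jumps of $W$ from $0$ to $1$. Between two such jumps there is a jump from $1$ to $0$. The latter can only be a dilution, and so has intensity at most $1$. Therefore $\Gamma(t)=\int_t^1N1_{\{W=0\}}\,ds$ satisfies $\mathbb E[\Gamma(t)\mid\mathcal F_t]\le2$ for $0\le t\le1$. It follows that
$$\mathbb E[\Gamma(0)^2]=2\,\mathbb E\int_0^1N(t)1_{\{W(t)=0\}}\Gamma(t)\,dt\le4\,\mathbb E\Gamma(0)\le8 .$$
By stationarity,
$$\|h*(N1_{\{W=0\}})\|_2\le\sqrt8\sum_{k\ge0}\sup_{[k,k+1]}h\le C .\qquad∎$$

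### S3.4 Proof of Theorem 2

Ergodicity and the bound on the cost are in Proposition S3.1. Put $\epsilon_R=1/R$ in case (a) and $\epsilon_R=e^{-R/24}$ in case (b). Propositions S1.1, S3.2 and S3.3 give
$$\|y-G\bar\theta\|_2\le\sqrt{F\,\mathbb Ey/\mu}+C\epsilon_R .$$
Since $G\theta^*=1$, we have
$$(y-1)^2\le(y-G\bar\theta)^2+2G(\bar\theta-\theta^*)(y-1).$$
By Proposition S3.2, the last term has mean at most $C\delta\le C\epsilon_R^2$. Thus $\varepsilon=\|y-1\|_2$ satisfies
$$\varepsilon\le\sqrt{F\,\mathbb Ey/\mu}+C\epsilon_R .$$
Using $\mathbb Ey\le C$ first gives $\varepsilon\le C(\mu^{-1/2}+\epsilon_R)$. Using $\sqrt{\mathbb Ey}\le1+\varepsilon$ then gives
$$\varepsilon\le\sqrt{F/\mu}+C(\mu^{-1}+\epsilon_R).$$
Multiplying by $\mu$ completes the proof. ∎

## References

1. C. Briat, C. Zechner and M. Khammash. Design of a synthetic integral feedback circuit: dynamic analysis and DNA implementation. *ACS Synth. Biol.* 5 (2016), 1108–1116. arXiv:2112.10273.
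2. C. Briat, A. Gupta and M. Khammash. Antithetic integral feedback ensures robust perfect adaptation in noisy biomolecular networks. *Cell Syst.* 2 (2016), 15–26.
3. S. K. Aoki, G. Lillacci, A. Gupta, A. Baumschlager, D. Schweingruber and M. Khammash. A universal biomolecular integral feedback controller for robust perfect adaptation. *Nature* 570 (2019), 533–537.
4. Y. Qian and D. Del Vecchio. Realizing "integral control" in living cells: how to overcome leaky integration due to dilution? *J. R. Soc. Interface* 15 (2018), 20170902.
5. N. Olsman, A.-A. Baetica, F. Xiao, Y. P. Leong, R. M. Murray and J. C. Doyle. Hard limits and performance tradeoffs in a class of antithetic integral feedback networks. *Cell Syst.* 9 (2019), 49–63.
6. B. Kell, R. Ripsman and A. Hilfinger. Noise properties of adaptation-conferring biochemical control modules. *Proc. Natl. Acad. Sci. USA* 120 (2023), e2302016120.
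7. G. Tkačik, P. Gagrani and M. Khammash. Information-theoretic bounds and costs of antithetic control. arXiv:2611.40524 (2026).
8. G. Lan, P. Sartori, S. Neumann, V. Sourjik and Y. Tu. The energy–speed–accuracy trade-off in sensory adaptation. *Nat. Phys.* 8 (2012), 422–428.
9. I. Lestas, G. Vinnicombe and J. Paulsson. Fundamental limits on the suppression of molecular fluctuations. *Nature* 467 (2010), 174–178.
10. P. A. P. Moran. Random processes in genetics. *Proc. Cambridge Philos. Soc.* 54 (1958), 60–71.
11. D. Angluin, J. Aspnes, Z. Diamadi, M. J. Fischer and R. Peralta. Computation in networks of passively mobile finite-state sensors. *Distrib. Comput.* 18 (2006), 235–253.
12. G. Last and M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.
13. I. Di Terlizzi and M. Baiesi. Kinetic uncertainty relation. *J. Phys. A* 52 (2019), 02LT03.
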